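# Large-sample theory for inferential models without smoothness: a possibilistic Bernstein–von Mises theorem for models given by a formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smooth models, the exact validity of an inferential model (IM) is asymptotically free, because its contour has an efficient Gaussian limit. This paper shows that neither smoothness nor a Gaussian limit is needed. Take any identifiable model whose density is proportional to a formula in arithmetic operations, exponentials, logarithms and case distinctions, subject to an arbitrarily weak moment condition. Jumps, cusps, poles and moving supports are allowed. Three conclusions hold at almost every parameter value. First, the local experiments converge, and their limit is a group model. Second, an exactly valid IM merges, uniformly over all hypotheses, with the possibility measure derived from the Bayesian posterior, either jointly or for a scalar feature. Third, there is an asymptotic lower bound on the volume of confidence sets, and an exactly valid IM attains it at all levels, up to a factor arbitrarily close to one. Without the formula assumption, merging can fail at every parameter value.

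**Keywords:** Asymptotics; Bayesian; efficiency; group model; nonregular model; o-minimality

## 1 Introduction

Savage (1961) called the fiducial argument "a bold attempt to make the Bayesian omelet without breaking the Bayesian eggs." There are two general settings in which such attempts succeed. In group models, the Bayesian, fiducial and inferential model (IM) solutions agree exactly (Martin, 2023). In smooth models they agree in the limit. Martin and Williams (2024, 2025) proved that the likelihood-based IM, which is valid at every sample size, has a Gaussian limit with the Cramér–Rao covariance. This answers, for smooth models, their question of whether exact validity can coexist with efficiency.

Many familiar models belong to neither setting. Endpoint, threshold and boundary problems have non-Gaussian limits, often several rates of convergence, and sometimes no maximum likelihood estimator. Their theory has been built one class at a time (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003; Bochkina and Green, 2014; Martin and Lin, 2016). For example, Chernozhukov and Hong (2004) proved the asymptotic validity of credible intervals for a class of densities with jumps. More general results start from an assumed limit of the likelihood ratio process. Ghosal et al. (1995) study posteriors under such an assumption, and Le Cam (1973a) showed that limits, when they exist, are translation invariant almost everywhere. Kleijn (2021) avoids limit experiments, but his credible sets are enlarged and their levels tend to one.

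The present paper replaces smoothness by a condition that can be checked by looking at the density: it must be given by a formula. No rate, expansion or limit is assumed. At almost every parameter value, such a model turns out to be asymptotically a group model (Theorem 1). An exactly valid IM merges with the Bayesian solution (Theorem 2), and exact validity costs nothing in volume (Theorem 3). To our knowledge, even the purely Bayesian consequence, that credible sets have asymptotically exact coverage in all of these models, is new.

## 2 Background

### 2.1 Possibility theory

A possibility contour is a $[0,1]$-valued function $\pi$ with supremum 1. It defines the possibility measure $\overline\Pi(H)=\sup_H\pi$, whose credal set consists of the probabilities dominated by $\overline\Pi$. The probability-to-possibility transform of a distribution $\mathsf Q$ with density $q$ is $\theta\mapsto\mathsf Q\{q\le q(\theta)\}$. It gives the tightest possibilistic summary of $\mathsf Q$, and its level sets are highest density regions (Dubois et al., 2004). The limit found by Martin and Williams is this transform of the limiting Gaussian posterior.

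### 2.2 Inferential models

Let $X=(X_1,\dots,X_n)$ be iid from $\mathsf P_\Theta$, with $\Theta\in\mathbb T$ and likelihood $L_x$. An IM for a feature $\psi(\Theta)$ is a data-dependent contour $\pi_x$. It is *valid* if

$$\mathsf P_\theta\{\pi_X(\psi(\theta))\le\alpha\}\le\alpha\quad\text{for all }\theta\in\mathbb T,\ \alpha\in[0,1].\tag{1}$$

Its level sets $\{\pi_x>\alpha\}$ are then confidence sets. Any ranking of parameter values becomes valid once it is passed through its own sampling distribution function (Martin, 2015).

The usual ranking is the relative likelihood $L_x(\theta)/\sup L_x$. It cannot serve in the generality sought here, since $\sup L_x$ may be infinite, in which case the resulting contour is identically 1. We use posterior rankings instead. Raner (2026a,b) studies the finite-sample efficiency of IMs, including rankings of this kind based on fiducial densities.

### 2.3 Definable functions

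"Given by a formula" means *definable* in the structure $\mathbb R_{\rm an,exp}$. The definable functions include polynomials, $\exp$, $\log$, real powers, and analytic functions restricted to compact boxes. They are closed under composition, case distinctions, differentiation, limits, and suprema over a variable. They are not closed under integration.

This structure is o-minimal (van den Dries et al., 1994). We use the following standard consequences (van den Dries, 1998).

- Definable sets split into finitely many smooth cells, and definable functions are piecewise $C^1$.
- Definable maps do not raise dimension, and the frontier $\overline E\setminus E$ of a nonempty definable set has smaller dimension than $E$.
- Choices can be made definably.
- Definable families of sets are Vapnik–Chervonenkis (VC) classes.

A statement holds at *generic* $\Theta\in\mathbb R^d$ if it holds outside a countable union of definable sets of dimension less than $d$. Such a union is Lebesgue-null, and it is countable if $d=1$.

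## 3 A possibilistic Bernstein–von Mises theorem

### 3.1 Preview

Consider a location model with any error density and a flat prior. The posterior distribution function, evaluated at the true value, is exactly uniform. So the posterior is already calibrated, whether or not it looks Gaussian.

In a general model, Bayes's formula guarantees correct coverage only on average over the prior. Since the posterior concentrates, the average is eventually correct over every small ball as well. Credible sets can therefore be miscalibrated on a set of positive measure only if their coverage oscillates in $\theta$ on finer and finer scales. Definable families of functions cannot oscillate like this. Coverage is an $n$-fold integral and need not be definable, so the work lies in showing that it is asymptotically close to functions that are.

### 3.2 Conditions and construction

**Conditions.** The parameter space $\mathbb T\subseteq\mathbb R^d$ is open and definable.

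1. $\mathsf P_\theta$ has Lebesgue density $p_\theta(y)=f(y,\theta)/c(\theta)$ on $\mathbb R^m$, where $f\ge0$ is definable and $c(\theta)=\int f(y,\theta)\,dy$.
2. If $\theta\ne\vartheta$, then $\mathsf P_\theta\ne\mathsf P_\vartheta$.
3. For each $\theta$ there is a $\delta>0$ with $\mathsf E_\theta\{p_\theta(X_1)^\delta+|X_1|^\delta\}<\infty$.

The constant $c(\theta)$ need not be definable. Finite-valued observations can be encoded by unit intervals. Write $\lambda$ for Lebesgue measure, and put

$$h^2(\theta,\vartheta)=1-\int\sqrt{p_\theta p_\vartheta},\qquad b(\theta,r)=\{\vartheta\in\mathbb T:h(\theta,\vartheta)\le r\}.$$

Fix a continuous, positive probability density $w$ on $\mathbb T$. Let $\mathsf Q_x$ be the posterior, with density $q_x\propto L_xw$; take $q_x=w$ if this cannot be normalized. Fix also a definable $g:\mathbb T\to\mathbb R$ with Lebesgue-null level sets, such as a coordinate, and put $F_x(t)=\mathsf Q_x\{g\le t\}$. There are two Bayesian contours.

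- *Marginal:* $\psi=g$ and $\beta_x(t)=1-|2F_x(t)-1|$. Its level sets are the equal-tailed credible intervals.
- *Joint:* $\psi$ is the identity and $\beta_x(\theta)=\mathsf Q_x\{\rho_x\le\rho_x(\theta)\}$, where, for a constant $\eta\ge0$,
$$\rho_x(\theta)=q_x(\theta)\exp\{-\eta\,|2F_x(g(\theta))-1|\}.$$

With $\eta=0$, the joint contour is the probability-to-possibility transform of the posterior. A small $\eta>0$ breaks ties on the plateaus that nonregular likelihoods can have. By the Neyman–Pearson argument, it inflates the volume of a credible set by a factor of at most $e^\eta$.

Following Yatracos (1985), let $\mathcal E$ consist of the sets $\{p_\theta>p_\vartheta\}$, with $\theta,\vartheta$ in a countable $h$-dense subset of $\mathbb T$. These sets lie in a definable family, so $\mathcal E$ has a finite VC dimension $V$. With $\mathbb P_x$ the empirical measure, put

$$\mathcal N_x=\Big\{\theta:\sup_{E\in\mathcal E}|\mathbb P_x(E)-\mathsf P_\theta(E)|\le n^{-1/4}\Big\},\qquad\varepsilon_n=1\wedge8(n+1)^Ve^{-\sqrt n/32}.$$

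The VC inequality (Devroye et al., 1996, Theorem 12.5) gives the first statement below. The second holds because $\mathcal E$ determines the total variation distance on the model, and this distance dominates $h^2$:

$$\mathsf P_\theta(\theta\notin\mathcal N_X)\le\varepsilon_n,\qquad h^2(\theta,\vartheta)\le2n^{-1/4}\ \text{ for }\theta,\vartheta\in\mathcal N_x.\tag{2}$$

For a ranking $T_x$, define, as in Berger and Boos (1994) and with $\sup\emptyset=0$,

$$\mathrm{Val}[T]_x(\phi)=1\wedge\Big[\varepsilon_n+\sup_{\theta\in\mathcal N_x:\,\psi(\theta)=\phi}\mathsf P_\theta\{T_X(\phi)\le T_x(\phi)\}\Big].$$

This satisfies (1). Indeed, if $\alpha<\varepsilon_n$ the event in (1) is empty. If $\varepsilon_n\le\alpha<1$, its probability is at most $\varepsilon_n+(\alpha-\varepsilon_n)$.

The two IMs studied here are

$$\pi_x=\max\{\beta_x,\mathrm{Val}[\beta]_x\}\qquad\text{and}\qquad\pi_x^\star=\mathrm{Val}[\rho]_x,$$

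where $\pi_x^\star$ is normalized by raising it to 1 at a single point. Both are valid for every $n$ and $\theta$, whatever $w$ is. The level sets of $\pi_x$ are simultaneously credible sets and confidence sets, a combination also sought by Müller and Norets (2016). The ranking in $\pi_x^\star$ is that of Pratt (1961), apart from the tie-breaker.

### 3.3 Main results

The Conditions are assumed throughout, and the proofs are in the Appendix. The first theorem identifies what takes the place of the Gaussian shift.

**Theorem 1.** *For generic $\Theta$ there are an unbounded metric space $(\mathbb Y,\mathsf d)$ with compact closed balls, a point $o\in\mathbb Y$, an experiment $\{\mathsf P^\infty_y:y\in\mathbb Y\}$, and a locally compact group $G$ of isometries of $\mathbb Y$, with the following properties.*

*(a) $G$ acts transitively, and $\{\mathsf P^\infty_{\gamma y}\}_y$ is equivalent to $\{\mathsf P^\infty_y\}_y$ for each $\gamma\in G$.*

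*(b) For every $\theta_n\to\Theta$ there are maps $\iota_n:\mathbb Y\to\mathbb T$ with $\iota_n(o)=\theta_n$ such that the experiments $\{\mathsf P^{\otimes n}_{\iota_n(y)}\}_y$ converge weakly to $\{\mathsf P^\infty_y\}_y$.*

*(c) These maps capture all local alternatives. That is, $\sqrt n\,h(\iota_ny,\iota_ny')\to\mathsf d(y,y')$ uniformly on bounded sets and, for each $M$, the image of the ball of radius $M+1$ about $o$ is $o(n^{-1/2})$-dense in $b(\theta_n,Mn^{-1/2})$.*

Unlike in Le Cam (1973a), the existence of the limit is a conclusion, and the group need not consist of translations (Example 3). The second theorem is the possibilistic Bernstein–von Mises theorem.

**Theorem 2.** *Let $\beta$ be the marginal contour, or the joint contour with $\eta$ outside a countable set that depends only on the model and $g$. For Lebesgue-almost every $\Theta$,*

$$\sup_{\alpha\in[0,1]}\big|\mathsf P_\theta\{\beta_X(\psi(\theta))\le\alpha\}-\alpha\big|\to0\quad\text{as }n\to\infty,\ \theta\to\Theta,\tag{3}$$

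*and the valid IM $\pi$ satisfies*

$$\sup_\phi|\pi_X(\phi)-\beta_X(\phi)|\to0\quad\mathsf P_\Theta\text{-almost surely}.\tag{4}$$

*Hence the two possibility measures merge uniformly over all hypotheses. In the marginal case this holds at generic $\Theta$. The exceptional set does not depend on $w$.*

In a smooth model, $\eta=0$ is allowed and the posterior is asymptotically Gaussian, so (4) returns a Gaussian possibility limit.

To discuss efficiency we need a unit of volume. Lemma 3 constructs one, $v_n(\theta)$, from the model alone. Near a generic point it is comparable to $\lambda\{b(\theta,n^{-1/2})\}$. For jointly measurable set estimators $C=(C_n)$, define the asymptotic volume

$$\mathcal R_\Theta(C)=\sup_{\Lambda<\infty}\limsup_{n\to\infty}\mathsf E_\Theta\min\{\lambda(C_n)/v_n(\Theta),\Lambda\}.$$

The competitors need only have level $1-\alpha$ on average and in the limit:

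$$\liminf_{n\to\infty}\int_U\mathsf P_\theta(\theta\in C_n)\,w(\theta)\,d\theta\ge(1-\alpha)\int_Uw\quad\text{for all Borel }U\subseteq\mathbb T.\tag{5}$$

All pointwise asymptotic confidence sets satisfy (5), by Fatou's lemma. So do all $\mathsf Q_x$-credible sets, by (12) below.

**Theorem 3.** *For generic $\Theta$, the $\mathsf P_\Theta$-distribution of $v_n(\Theta)q_X(\Theta)$ converges to a law on $(0,\infty)$ that does not depend on $w$. Let $s_\Theta$ be its quantile function, and put*

$$\mathcal V_\Theta(\alpha)=\int_\alpha^1\frac{du}{s_\Theta(u)},\qquad0<\alpha<1.$$

*(a) If $C$ satisfies (5), then $\mathcal R_\Theta(C)\ge\mathcal V_\Theta(\alpha)$ for almost every $\Theta$.*

*(b) For $\eta$ outside a countable set and almost every $\Theta$, the level sets of the valid IM $\pi^\star$ satisfy $\mathcal R_\Theta(\{\pi^\star>\alpha\})\le e^\eta\,\mathcal V_\Theta(\alpha)$ for all $\alpha$.*

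In a smooth model, $\mathcal V_\Theta(\alpha)$ is the normalized volume of the Cramér–Rao ellipsoid. In general it plays the role of the Cramér–Rao bound. Since $\eta$ can be as small as we like, nothing is gained asymptotically by weakening exact validity to (5).

Outside smooth models, $\pi$ and $\pi^\star$ need not agree. The first keeps the posterior probability of its level sets correct for each sample, while the second gives this up to minimize expected volume.

## 4 Illustrations

**Example 1.** *Threshold models.* The three-parameter Weibull and gamma families satisfy the Conditions, with threshold, scale and shape all unknown. Their likelihood is unbounded, so the relative-likelihood IM is vacuous. The theorems cover almost every parameter value, whether the density has a pole, a cusp or a smooth zero at the threshold. They also cover marginal inference on a quantile of the Weibull distribution.

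**Example 2.** *Change-plane regression.* Let $U$ and $e$ be independent standard Gaussians, with $U$ a vector, and observe $U$ together with

$$Y=\theta_1^\top U+\theta_2^\top U\,1\{U_1>\theta_3+\theta_4^\top U_{-1}\}+\sigma e,\qquad\theta_2\ne0.$$

Regular and nonregular parameters appear together, and the Conditions hold by inspection. Theorem 2 gives asymptotically exact credible intervals for every coordinate, and an exactly valid IM that merges with them. The limit process never has to be derived.

**Example 3.** *A noncommutative limit.* Fix $0<k<1$ and let $p(s,t)=ks^{k-3}$ on $\{0<t<s^2,\ 0<s<1\}$. Put

$$p_\theta(s,t)=p\{s-\theta_1,\ t-\theta_2-\theta_3(s-\theta_1)\}.$$

Center at the tip and rescale $(s,t)$ by $(n^{1/k},n^{2/k})$. The sample becomes a Poisson process with intensity $ks^{k-3}$ on $\{0<t<s^2\}$. The local parameters move it by the maps $(s,t)\mapsto(s+y_1,\,t+y_2+y_3s)$, which form the Heisenberg group.

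**Example 4.** *Exceptional points exist.* In the model $\mathsf N(\theta+\max\{\theta,0\},1)$ with $g(\theta)=\theta$ and $\Theta=0$, the variable $F_X(0)$ converges in law to $2U/(1+U)$, with $U$ uniform. So (3) fails at this point, although the IM remains valid there.

**Example 5.** *Condition 1 cannot be dropped.* For $\theta\in(0,1)$, let $p_\theta$ equal 2 on one half of $I_j=[2^{-j},2^{1-j})$ and 0 on the other half. The half is selected by the $j$th binary digit of $\theta$, for each $j\ge1$. Conditions 2 and 3 hold.

Take $n\ge2$ and $k=\lfloor\log_2n\rfloor$. Let $E_n$ be the event that the occupied intervals are exactly $I_1,\dots,I_k$. For every $\theta$,

$$\mathsf P_\theta(E_n)\ge(1-2^{-k})^n\Big(1-\sum_{i\ge0}e^{-2^i}\Big)\ge\frac1{40}.$$

On $E_n$, the posterior is the prior conditioned on the dyadic interval of length $2^{-k}$ containing $\Theta$. Choose $\theta_n$ in this interval, so near an endpoint that the marginal contour for $g(\theta)=\theta$ is below $1/160$ there.

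The laws $\mathsf P_\Theta$ and $\mathsf P_{\theta_n}$ agree on $E_n$. Hence any valid IM $\pi'$ has $\mathsf P_\Theta\{E_n,\ \pi'_X(\theta_n)>1/80\}\ge1/80$. So no valid IM merges with $\beta$, at any $\Theta$ and for any $w$.

## 5 Conclusion

The agreement between valid IMs and Bayesian posteriors does not depend on Gaussian limits. It holds at almost every parameter value of every model satisfying the Conditions, and all of these models are asymptotically group models.

The results give no rate of convergence and do not locate the exceptional points. They also do not cover growing dimension, countably infinite sample spaces, or densities containing special functions outside $\mathbb R_{\rm an,exp}$. A natural next step is to classify the groups that can occur in Theorem 1.

## Appendix: Proofs

An unqualified limit is taken as $n\to\infty$ and $\theta\to\Theta$ jointly. Constants $C$ may depend on the model, $w$ and $\Theta$.

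### A.1 Limits and integrals of definable functions

We repeatedly use the following fact.

**(G)** *If $u:(0,1]\times\mathbb T\to[-\infty,\infty]$ is definable then, for generic $\Theta$, it has a limit as $(r,\theta)\to(0,\Theta)$. If $u$ is finite, it is also $C^1$ on a set $(0,r_1)\times U$, with $U$ a ball about $\Theta$.*

To see this, compactify the range. The set where $u$ is not $C^1$ has dimension at most $d$, so its frontier misses $(0,\Theta)$ for generic $\Theta$. The cluster set of $u$ at $(0,\Theta)$ is then connected. It is also finite for generic $\Theta$, because the frontier of the graph has dimension at most $d$. So it is a single point.

We apply (G) to countably many functions only.

Call a $[0,\infty]$-valued function $u$ *approximable* if, for every $\epsilon>0$, there is a definable $u_\epsilon$ with $e^{-\epsilon}u_\epsilon\le u\le e^\epsilon u_\epsilon$. Products, quotients, powers and infima over a variable preserve this property. The next lemma is a tool, and its proof adapts Rosenlicht's (1983) asymptotic integration. See Freni (2025) for closely related arguments, and Cluckers and Miller (2011) for exact integration in the subanalytic case.

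**Lemma 1.** *If $u(s,t)$ is Borel and approximable, then so is $\int u(s,t)\,ds$.*

*Proof.* We may assume that $u$ is definable and, by Tonelli's theorem, that $s$ is scalar. The set of $t$ for which $u(\cdot,t)$ is infinite on an interval is definable, so we may also assume that $u$ is finite.

Fix $\epsilon$. It suffices to find finitely many definable functions $A_j(s,t)$ and $a_i(t)$ such that, whenever $u(s,t)>0$ and $s\notin\{a_i(t)\}$, some $j$ has $\partial_sA_j/u\in(e^{-\epsilon},e^\epsilon)$. Cell decomposition then splits the integral into boundedly many intervals with definable endpoints. On each, the increment of one $A_j$ is the required approximation.

Suppose there are no such functions. By the compactness theorem, an elementary extension contains a point $(s,t)$, with $u=u(s,t)>0$, at which every definable $A$ fails and $s$ differs from every definable $a(t)$. Let $\mathcal M$ be the definable closure of $\mathbb R\cup\{t\}$, and $\mathcal K$ that of $\mathcal M\cup\{s\}$. Then $s\notin\mathcal M$.

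Elements of $\mathcal K$ are values at $s$ of $\mathcal M$-definable functions. Any $\mathcal M$-definable property of $s$ holds on an $\mathcal M$-definable open interval around $s$. So differentiation in $s$ is a derivation of $\mathcal K$, with field of constants $\mathcal M$.

Write $a^\dagger=a'/a$. Write $a\preceq b$ if $|a|\le C|b|$ for some real $C$, with $\asymp$ and $\prec$ defined accordingly. Since $A$ can be multiplied by a real number, no $A\in\mathcal K$ has $A'\asymp u$. Call $a\in\mathcal K$ *new* if $a\not\asymp m$ for all $m\in\mathcal M$. Then

$$a\text{ new and }b\preceq1\quad\Longrightarrow\quad b'\prec a^\dagger.\tag{6}$$

Otherwise $|a^\dagger|\le C|b'|$ and $|b|\le C$ on an $\mathcal M$-definable interval around $s$, on which $b$ is monotone and both functions are $C^1$. For $m\in\mathcal M$ in this interval, the mean value theorem gives $|\log|a(s)/a(m)||\le2C^2$. So $a$ is not new.

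Put $y_0=s$ and $y_{k+1}=u/y_k^\dagger$. We rule out three possibilities.

- If $y_{k+1}\asymp m\in\mathcal M$, then $(m\log|y_k|)'\asymp u$. So every $y_k$ with $k\ge1$ is new.
- If $y_{k+1}^\dagger\asymp y_k^\dagger$, then $y_{k+1}'\asymp u$.
- If $k\ge1$ and $y_k^\dagger\prec y_{k+1}^\dagger$, put $b=y_k^\dagger/y_{k+1}^\dagger=y_{k+2}/y_{k+1}$. By (6), $b'\prec y_k^\dagger$, so $b^\dagger\prec y_{k+1}^\dagger$. Then $y_{k+2}^\dagger\asymp y_{k+1}^\dagger$, which was just excluded.

Thus $y_1^\dagger\succ y_2^\dagger\succ\cdots$. It follows that every nontrivial finite product $\prod_{k\ge1}y_k^{n_k}$, with integer exponents, is new. For if it were $\asymp m$, its ratio $b$ to $m$ would have $b\asymp1$ and $b'\asymp y_k^\dagger$, for the least $k$ with $n_k\ne0$. This contradicts (6).

We now use two published facts.

- Definable functions are given piecewise by terms in the field operations, restricted analytic functions, $\exp$ and $\log$ (van den Dries et al., 1994).
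- Adjoin $j$ elements to $\mathcal M$, and close under real closure and restricted analytic functions. The value group for $\preceq$ then has rational rank at most $j$ over that of $\mathcal M$. This is the valuation inequality (van den Dries et al., 1994; van den Dries, 1997).

Let $\mathcal L$ be the field so generated by $s$ and the values of the finitely many subterms of a term for $u$. By the chain rule, $\mathcal L$ is closed under differentiation, so it contains all the $y_k$. But their values are rationally independent over the value group of $\mathcal M$. This is a contradiction. ∎

### A.2 Tame functions

Call a bounded function of $n$ and finitely many real variables *tame* if it is a uniform limit of definable functions, with $n$ treated as a real variable. Tame functions form a uniformly closed algebra, which is also closed under infima over a variable. By (G), a tame or approximable function of $(n,\theta)$ has a limit at generic $\Theta$.

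For a rational probability vector $a$, let

$$H_a(\vartheta_0,\dots,\vartheta_K)=\int\prod_{k:a_k>0}p_{\vartheta_k}^{a_k}.$$

Under $\mathsf P_\theta$, write $Z(\vartheta)=L_X(\vartheta)/L_X(\theta)$.

**Lemma 2.** *(a) $1-H_a$ is approximable, and $H_a^n$ is tame.*

*(b) For bounded continuous $\Psi$, the expectation $\mathsf E_\theta\Psi\{Z(\vartheta_1),\dots,Z(\vartheta_K)\}$ is tame in $(n,\theta,\vartheta_1,\dots,\vartheta_K)$.*

*(c) The Lebesgue average of a Borel tame function over a definable family of sets is tame. The average is set to 0 when the set has zero or infinite measure.*

*Proof.* (a) Put $f_k=f(\cdot,\vartheta_k)$. By the arithmetic–geometric mean inequality,

$$(1-H_a)\prod c(\vartheta_k)^{a_k}=\inf\Big\{\int\Big(\sum a_kt_kf_k-\prod f_k^{a_k}\Big):t_k>0,\ \prod t_k^{a_k}=1\Big\}.$$

The integrand is nonnegative and definable. So Lemma 1 shows that both the right side and $c$ are approximable.

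If $u,u'\in[0,1]$ are within a factor $e^\epsilon$, then $|(1-u)^n-(1-u')^n|\le\epsilon$, because $nu(1-u)^{n-1}\le1$. Hence $H_a^n$ is tame.

(b) The laws on $[0,\infty)^K$ whose coordinate means are at most 1 form a weakly compact set. For $a_0>0$, the functional $\mathsf E\prod_{k\ge1:a_k>0}Z_k^{a_k}$ is continuous on this set, by uniform integrability.

These functionals separate laws. Indeed, they determine the Laplace transform of $(\log Z_k)_{k\in J}$ on the event $\{Z_k>0,\ k\in J\}$, for every $J$. Downward induction on $J$ then gives the law on each face of the orthant.

For the likelihood ratios, the functional equals $H_a(\theta,\vartheta_1,\dots,\vartheta_K)^n$. Now apply (a) and the Stone–Weierstrass theorem.

(c) Add a constant so that the function is at least 1. It is then approximable, and Lemma 1 applies to the numerator and the denominator. ∎

By (a), there is a definable $\tilde h$ with $h\le\tilde h\le2h$. For $M\in\mathbb N$, put

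$$B_M=\{\vartheta:\tilde h(\theta,\vartheta)\le2Mn^{-1/2}\},\qquad\text{so that}\qquad b(\theta,Mn^{-1/2})\subseteq B_M\subseteq b(\theta,2Mn^{-1/2}).$$

### A.3 Local geometry

**Lemma 3.** *There is a definable $v(r,\theta)>0$ such that, with $v_n(\theta)=v(n^{-1/2},\theta)$, the following hold at generic $\Theta$.*

*(a) $h(\Theta,\vartheta)\to0$ if and only if $\vartheta\to\Theta$.*

*(b) There are $r_0,C,D>0$ such that, for $\theta\in b(\Theta,8r_0)$ and $0<s\le r\le8r_0$,*

$$C^{-1}v(r,\theta)\le\lambda\,b(\theta,r)\le Cv(r,\theta),\qquad v(r,\theta)\le(r/s)^Dv(s,\theta).$$

*(c) For each $M$, $\sup_{\vartheta\in B_M}|v_n(\vartheta)/v_n(\theta)-1|\to0$. Also, $\lambda(B_M)/v_n(\theta)$ has a limit $\ell_M\in(0,\infty)$.*

*Proof.* (a) For generic $\Theta$, $f$ is continuous at $(y,\Theta)$ for almost every $y$. Also $c$ is continuous at generic $\Theta$, because $\log c$ is a uniform limit of definable functions. Scheffé's lemma gives $h(\Theta,\vartheta)\to0$ as $\vartheta\to\Theta$. This property of $\Theta$ is definable through $\tilde h$, so it holds on a dense open definable set $\mathbb T'$.

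The converse is also a definable property. Suppose it fails on a set of dimension $d$. Then, for some $j$, the definable set

$$\Big\{\theta\in\mathbb T':\inf_{|\vartheta-\theta|\ge1/j}\tilde h(\theta,\vartheta)=0\Big\}$$

has positive measure. It therefore contains a closed ball $A$ of diameter less than $1/j$.

For $\vartheta\notin A$, let $e(\vartheta)=\inf_{\theta\in A}\tilde h(\theta,\vartheta)$. This is positive by compactness and identifiability. Choose $\sigma(\vartheta)\in A$ definably, with $\tilde h(\sigma(\vartheta),\vartheta)\le2e(\vartheta)$. The set $\{(e(\vartheta),\sigma(\vartheta)):\vartheta\in\mathbb T\setminus A\}$ has dimension at most $d$.

Each $\theta\in A$ is an $h$-limit of points $\vartheta_k\notin A$. Then $e(\vartheta_k)\to0$ and $h(\sigma(\vartheta_k),\theta)\to0$. So $\sigma(\vartheta_k)\to\theta$, again by compactness and identifiability. The frontier of the set thus contains $\{0\}\times A$, which has dimension $d$. This is impossible.

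(b) By Lemma 1, choose a definable $v(r,\theta)$ within a factor 2 of $\lambda\{\tilde h(\theta,\cdot)\le r\}$, resetting it to 1 where it is 0 or $\infty$. For generic $\Theta$, there is no resetting near $(0,\Theta)$. This follows from (a), together with (G) applied to the indicator of resetting.

By (G), $r\,\partial_r\log v$ has a limit $D(\Theta)$ at $(0,\Theta)$. Then $\log v(r,\Theta)/\log r\to D(\Theta)$, so $D(\Theta)\ge0$. If $D(\Theta)<\infty$, then $|r\,\partial_r\log v|\le D:=D(\Theta)+1$ near $(0,\Theta)$, and (b) follows from (a) and $h\le\tilde h\le2h$. The set $\{D(\Theta)=\infty\}$ is definable, so it remains only to show that it is null.

By Condition 3, $\mathbb T$ is the union of the sets

$$\mathbb T_j=\{\theta:\mathsf E_\theta(p_\theta(X_1)^{1/j}+|X_1|^{1/j})\le j\}.$$

On $\mathbb T_j$, the function $(p_\theta\wedge\Lambda)1\{|y|\le\Lambda\}$ is within $j\Lambda^{-1/j}$ of $p_\theta$ in $L^1$. These truncations lie in a single definable, hence VC-subgraph, family. The covering bound for such families (van der Vaart and Wellner, 1996, Theorem 2.6.7) shows that $\mathbb T_j$ is covered by $O(r^{-D_j})$ sets of $h$-diameter at most $r$, for some $D_j<\infty$.

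Hence $\lambda\{\theta\in\mathbb T_j:\lambda\,b(\theta,r)<r^{D_j+1}\}=O(r)$. The Borel–Cantelli lemma, along dyadic $r$, gives $D(\theta)\le D_j+1$ for almost every $\theta\in\mathbb T_j$.

(c) The definable function $\sup_{B_M}v_n/v_n(\theta)$ has a limit, which is at least 1. Suppose this limit exceeds some $\tau>1$. For each fixed $k$ and large $n$, we can then take $k$ steps from $\Theta$, each of $h$-length at most $2Mn^{-1/2}$, and each multiplying $v_n$ by at least $\tau$. But (b) bounds the total factor by $C(kM)^D$, which is a contradiction for large $k$.

So the limit is 1 for every $M$. Exchanging $\theta$ and $\vartheta$ gives the matching lower bound. Finally, $\lambda(B_M)/v_n(\theta)$ is approximable, and (b) bounds it away from 0 and $\infty$. ∎

Part (b) has three standard consequences for $\theta\in b(\Theta,r_0)$ and large $n$. By volume packing, for $s\le r\le2r_0$,

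$$b(\theta,r)\text{ splits into at most }C(r/s)^D\text{ Borel sets of }h\text{-diameter at most }s.\tag{7}$$

By inclusion of balls,

$$v_n(\theta)\ge C^{-1}n^{-D/2},\qquad v_n(\vartheta)\le C\{1+\sqrt n\,h(\theta,\vartheta)\}^Dv_n(\theta)\ \text{ for }\vartheta\in b(\theta,r_0).\tag{8}$$

### A.4 Proof of Theorem 1

The idea that unique tangent spaces are homogeneous has a precedent in metric geometry (Le Donne, 2011).

Call $(H_a^n)_a\in[0,1]^{\mathbb N}$ the *profile* of a tuple of parameter values. Metrize this cube by $\sum_j2^{-j}|z_j-z_j'|$. Let $\mathcal S_K(n,\theta)$ be the closure of the set of profiles of tuples $(\theta,\vartheta_1,\dots,\vartheta_K)$.

By Lemma 2(a), the distance from any fixed point of the cube to $\mathcal S_K(n,\theta)$ is tame. Apply (G) for a countable dense set of points. For generic $\Theta$, the sets $\mathcal S_K(n,\theta)$ then converge in Hausdorff distance to a compact set $\mathcal S_K$.

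Let $\theta_n\to\Theta$. By (7) and Gromov's compactness theorem, every subsequence has a further subsequence along which (c) holds, for some space $(\mathbb Y,\mathsf d,o)$ with compact closed balls and some maps $\iota_n$.

By Hölder's inequality, moving $\vartheta_k$ an $h$-distance $r$ changes $H_a^n$ by at most $(2\sqrt{2n}\,r)^{a_k}$ when $a_k>0$. So, by the Arzelà–Ascoli argument, we may assume that the profiles also converge, locally uniformly on tuples in $\mathbb Y$. Convergence of Hellinger transforms is weak convergence of experiments, and the limits are the transforms of an experiment (Le Cam, 1986). This gives (b) along the subsequence. The limiting affinity between $y$ and $y'$ is $e^{-\mathsf d(y,y')^2}$, so profiles determine distances.

The profiles of tuples $(o,y_1,\dots,y_K)$ in $\mathbb Y$ are exactly the members of $\mathcal S_K$ in which every entry has positive affinity with the first. Indeed, positive limiting affinity keeps $\sqrt n\,h(\theta_n,\vartheta_k)$ bounded, and then (c) applies. So any two limits $(\mathbb Y,o)$ and $(\mathbb Y',o')$ realize the same profiles, whichever sequences produced them.

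Take a dense sequence in $\mathbb Y$, and copy each of its initial segments into $\mathbb Y'$ with the same profile. A diagonal argument, using compactness of balls, gives a profile-preserving isometric embedding $\mathbb Y\to\mathbb Y'$ that sends $o$ to $o'$. There is likewise an embedding in the other direction. An isometric embedding of a compact ball into itself is onto, so both embeddings are isomorphisms. The limit is therefore unique, and (b) and (c) hold along the full sequence.

For $y\in\mathbb Y$, Lemma 3(a) gives $\iota_n(y)\to\Theta$. The limit for these base points is $(\mathbb Y,y)$, which is therefore isomorphic to $(\mathbb Y,o)$. Thus the group $G$ of profile-preserving isometries is transitive, and (a) holds. It is closed in the isometry group of $\mathbb Y$, hence locally compact.

Finally, $h$ is continuous along segments in $\mathbb T'$. So $\mathbb Y$ has points at every distance from $o$. ∎

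### A.5 The posterior

Fix a generic $\Theta$, and shrink $r_0$ so that $w$ is bounded away from 0 and $\infty$ on $b(\Theta,8r_0)$. Let $\mu$ be the uniform distribution on $B_M$. Put $\vartheta_0=\theta$, and draw $\vartheta_1,\dots,\vartheta_K$ independently from $\mu$, independently of $X$. Define

$$S(\vartheta)=v_n(\vartheta)q_X(\vartheta),\qquad\hat Z=\frac1K\sum_{k=0}^KZ(\vartheta_k),\qquad\hat{\mathsf Q}=\frac1{K\hat Z}\sum_{k=0}^KZ(\vartheta_k)\,\delta_{\vartheta_k}.$$

Write $\approx$ when a difference tends to 0 in $\mathsf P_\theta$-probability as first $(n,\theta)\to(\infty,\Theta)$, then $K\to\infty$, and then $M\to\infty$.

**Lemma 4.** *(a) $\mathsf Q_X(B_M^c)\approx0$ and $\int_{b(\theta,r_0)\setminus B_M}\{v_n(\vartheta)/v_n(\theta)\}\,\mathsf Q_X(d\vartheta)\approx0$.*

*(b) $S(\theta)$ and $1/S(\theta)$ are bounded in probability.*

*(c) $\hat Z/\mu(Z)\approx1$, and $\hat{\mathsf Q}(a)\approx\mathsf Q_X(a)$ for any uniformly bounded measurable functions $a=a_{n,\theta}(X,\vartheta)$.*

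*Proof.* The first two steps follow Le Cam (1973b) and Walker (2004).

*The denominator.* Suppose $A\subseteq b(\theta,\kappa n^{-1/2})$ and $0<\lambda(A)<\infty$. Then $\mathsf P_\theta^{\otimes n}$ is within total variation distance $\sqrt2\,\kappa$ of the uniform mixture over $A$. Hence

$$\mathsf P_\theta\Big\{\int_AZ\,d\lambda<\tfrac12\lambda(A)\Big\}\le3\kappa.\tag{9}$$

With Lemma 3(b), this shows that $\int Zw/v_n(\theta)$ is bounded away from 0 in probability. For fixed $M$, so is $\mu(Z)$.

*The tails.* Suppose $A$ has diameter at most $r/2$ and lies at distance more than $r$ from $\theta$. Hellinger balls are convex, so every mixture of the $p_\vartheta$ over $A$ is at distance at least $r/2$ from $p_\theta$. Conditioning on one observation at a time gives

$$\mathsf E_\theta\Big(\int_AZ\,d\lambda\Big)^{1/2}\le\lambda(A)^{1/2}e^{-nr^2/4}.$$

By (7), each shell $\{r<h\le2r\}$ with $r=2^jMn^{-1/2}\le r_0$ splits into at most $C$ such sets. Therefore

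$$\mathsf E_\theta\Big\{\int_{b(\theta,r_0)\setminus B_M}(1+\sqrt n\,h)^DZ\,d\lambda\Big\}^{1/2}\le Cv_n(\theta)^{1/2}\sum_{j\ge0}(2^jM)^De^{-4^jM^2/4}.\tag{10}$$

For large $n$, (2) shows that $\theta\in\mathcal N_X$ excludes from $\mathcal N_X$ every $\vartheta\notin b(\theta,r_0)$. Thus, using (8),

$$\mathsf E_\theta\Big[1\{\theta\in\mathcal N_X\}\int_{b(\theta,r_0)^c}Zw\Big]\le\int\mathsf P_\vartheta(\vartheta\notin\mathcal N_X)\,w(\vartheta)\,d\vartheta\le\varepsilon_n=o\{v_n(\theta)\}.$$

This bound, together with (8), (9) and (10), proves (a). Since $\mathsf E_\theta\mu(Z)\le1$, the ratio $\int Zw/v_n(\theta)$ is also bounded above in probability. This proves (b).

*Spikes.* Fix $M$ and $\kappa<1$. By (7), split $B_M$ into $N\le C(M/\kappa)^D$ cells of diameter at most $\kappa n^{-1/2}$. A change of measure gives

$$\mathsf E_\theta\big[\mu(Z1\{Z>\Lambda^2\})\,1\{\mu(Z)\le\Lambda\}\big]\le\int\mathsf P_\vartheta\{\mu(L_X)<L_X(\vartheta)/\Lambda\}\,\mu(d\vartheta)\le3\kappa+2N/\Lambda.$$

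For the last inequality, apply (9) at $\vartheta$ when its cell has $\mu$-mass at least $2/\Lambda$. The other cells have total mass at most $2N/\Lambda$.

Also $\mathsf P_\theta\{\mu(Z)>\Lambda\}\le1/\Lambda$. Letting $\Lambda\to\infty$ and then $\kappa\to0$ shows that $\mu(Z1\{Z>\Lambda^2\})\to0$ in probability, uniformly for large $n$ and $\theta$ near $\Theta$.

For $|a|\le1$, truncation at $\Lambda^2$ gives

$$\mathsf E\Big[\,\Big|\frac1K\sum_{k=0}^K(Za)(\vartheta_k)-\mu(Za)\Big|\ \Big|\ X\Big]\le\frac1K+\frac{\Lambda^2}{\sqrt K}+2\mu(Z1\{Z>\Lambda^2\}).$$

As $\mu(Z)$ is bounded away from 0 in probability, we obtain $\hat Z/\mu(Z)\approx1$ and $\hat{\mathsf Q}(a)\approx\mu(Za)/\mu(Z)$. Finally, $w$ is asymptotically constant on $B_M$, so (a) gives (c). ∎

Put $\xi(\vartheta)=(S(\vartheta),F_X(g(\vartheta)))$, a point of the compact space $\mathbb K=[0,\infty]\times[0,1]$. Let $\nu$ be the law of $(\xi(\vartheta),\xi(\theta))$ when $\vartheta\sim\mathsf Q_X$. This is a random probability measure on $\mathbb K^2$.

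**Lemma 5.** *For generic $\Theta$, the $\mathsf P_\theta$-distribution of $\nu$ converges, and its limit does not depend on $w$. The mean $\bar\nu_\Theta$ of the limit has two equal marginals. Under this marginal, the first coordinate lies in $(0,\infty)$ and the second is uniform.*

*Proof.* Define $\hat\nu$ in the same way as $\nu$, using $\hat{\mathsf Q}$ and

$$\hat\xi(\vartheta)=\big(Z(\vartheta)/(\ell_M\hat Z),\ \hat{\mathsf Q}\{g\le g(\vartheta)\}\big).$$

Split the tuples $(\vartheta_0,\dots,\vartheta_K)$ into finitely many definable sets according to the ordering of the values $g(\vartheta_k)$. On each set, $\hat\nu$ is a continuous function of $(Z(\vartheta_k))_{k\ge1}$.

Leave out the constant $\ell_M$ for the moment. By Lemma 2(b,c), the expectation of any continuous function of $\hat\nu$ is then tame in $(n,\theta)$. Apply (G) to all $M$, all $K$, and a countable dense set of test functions, and then restore $\ell_M$. For generic $\Theta$, this shows that $\hat\nu$ converges in law for each $M$ and $K$. Nothing in $\hat\nu$ involves $w$.

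Uniformly on $B_M$, Lemma 3(c) gives

$$S(\vartheta)=\{1+o(1)\}\,\mathsf Q_X(B_M)\,\frac{Z(\vartheta)}{\ell_M\,\mu(Z)}.\tag{11}$$

The function $F_X$ is continuous. Applying Lemma 4(c) at a finite grid of its quantiles therefore gives $\sup_t|\hat{\mathsf Q}\{g\le t\}-F_X(t)|\approx0$.

By this, (11) and Lemma 4, $\hat\xi\approx\xi$ uniformly on $B_M$, in the metric of $\mathbb K$. One more application of Lemma 4(c) gives $\hat\nu(\chi)\approx\nu(\chi)$ for every continuous $\chi$. So $\nu$ converges in law.

To identify the marginals, let $\mathsf E$ refer to the joint law in which $\theta\sim w$ and $X\sim\mathsf P_\theta^{\otimes n}$. By identifiability, Doob's (1949) theorem gives

$$\mathsf E|1_U(\theta)-\mathsf Q_X(U)|\to0\quad\text{for every Borel }U.\tag{12}$$

This yields the following principle.

**(P)** *Suppose $W_n(x,\theta)$ is uniformly bounded, $\int W_n(x,\vartheta)\,\mathsf Q_x(d\vartheta)=0$, and $\mathsf E_\theta W_n(X,\theta)\to\ell$. Then $\ell=0$.*

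Indeed, for a ball $U$ about $\Theta$,

$$\int_U\mathsf E_\theta(W_n)\,w(\theta)\,d\theta=\mathsf E\{\mathsf Q_X(U)W_n\}+o(1)=o(1),$$

and $U$ can be taken arbitrarily small.

Apply (P) to $W_n=\chi(\xi(\theta))-\mathsf Q_X\{\chi(\xi)\}$, with $\chi$ continuous on $\mathbb K$. This shows that the two marginals agree. The last assertion follows from Lemma 4(b) and the uniformity of $F_X(g(\vartheta))$ under $\mathsf Q_X$. ∎

Define $\varrho(s,u)=se^{-\eta|2u-1|}$, so that $\varrho(\xi(\vartheta))=v_n(\vartheta)\rho_X(\vartheta)$. Call $\eta$ *tie-free* at $\Theta$ if the event $\{\varrho(\xi)=\varrho(\xi')\}$ is null both under $\bar\nu_\Theta$ and under the product of its marginals.

Under either measure, the set $\{|2u-1|=|2u'-1|\}$ is null. For $\bar\nu_\Theta$, this is because $u$ is uniform and $u'$ is constant under each realization of $\nu$, a property preserved under weak limits. Off this set, the tie events for different $\eta$ are disjoint. So the tie probabilities, summed over all $\eta$, total at most 2.

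The map $\Theta\mapsto\bar\nu_\Theta$ is measurable, being a pointwise limit. Integrating against any positive probability density shows that all but countably many $\eta$ are tie-free at almost every $\Theta$. In the joint case below, fix such an $\eta$ and $\Theta$.

### A.6 Proof of Theorem 2

In the marginal case, Lemma 5 says that $F_X(g(\theta))$ is asymptotically uniform. So is $\beta_X(g(\theta))$, and (3) follows from Pólya's theorem.

In the joint case, put $\beta_X^-(\theta)=\mathsf Q_X\{\rho_X<\rho_X(\theta)\}$. By Lemmas 3(c) and 4(a), $v_n(\vartheta)/v_n(\theta)\to1$ in posterior probability. Because $\eta$ is tie-free, both $\beta_X(\theta)$ and $\beta_X^-(\theta)$ equal

$$\nu\{\varrho(\xi)\le\varrho(\xi')\}+o_{\mathsf P}(1).$$

This converges in law, by Lemma 5 and the continuous mapping theorem.

With $U$ an independent uniform variable, $\beta^-+U(\beta-\beta^-)$ has the same limit. It is exactly uniform when its argument is drawn from $\mathsf Q_x$. For continuous $\chi$, apply (P) to

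$$W_n=\int_0^1\big[\chi\{\beta^-+u(\beta-\beta^-)\}-\chi(u)\big]\,du.$$

This shows that the limit is uniform, which proves (3).

By (2) and the Borel–Cantelli lemma, almost surely $\Theta\in\mathcal N_X$ for all large $n$. In that case $\mathcal N_X\subseteq b(\Theta,2n^{-1/8})$, and these balls shrink to $\Theta$ by Lemma 3(a). For every $\phi$,

$$0\le\pi_X(\phi)-\beta_X(\phi)\le\varepsilon_n+\sup_{\theta\in b(\Theta,2n^{-1/8})}\ \sup_\alpha\big|\mathsf P_\theta\{\beta_X(\psi(\theta))\le\alpha\}-\alpha\big|.$$

The right side tends to 0 by (3), which proves (4). ∎

### A.7 Proof of Theorem 3

The first assertion is part of Lemma 5. Let $S_\Theta$ have the limit law.

(a) Fix rationals $0<s'<s$. Put

$$C_n'=C_n\cap\{S>s'\},\qquad J_n=\int_{C_n'}S^{-1}\,d\mathsf Q_X=\int_{C_n'}\frac{d\vartheta}{v_n(\vartheta)}.$$

Then $J_n\le1/s'$. By Lemmas 3(c) and 4(a), $\limsup_n\mathsf E_\theta J_n\le\mathcal R_\theta(C)$ at each generic $\theta$.

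For Borel $U$, two applications of (12) give

$$\mathsf E\{1_U(\theta)J_n\}=\mathsf E\big[1_U(\theta)\,1\{\theta\in C_n'\}/S(\theta)\big]+o(1).$$

Moreover, pointwise,

$$\frac{1\{\theta\in C_n'\}}{S(\theta)}\ge\frac{1\{\theta\in C_n\}-1\{S(\theta)\le s'\}}s-\Big(\frac1s-\frac1{S(\theta)}\Big)_+.$$

Now use (5), Lemma 5, the portmanteau theorem, and Fatou's lemma for bounded functions. Since $U$ is arbitrary, almost every $\Theta$ satisfies

$$\mathcal R_\Theta(C)\ge\frac{1-\alpha-\mathsf P(S_\Theta\le s')}s-\mathsf E\Big(\frac1s-\frac1{S_\Theta}\Big)_+$$

for all rational $s'<s$. Let $s'\to0$ and $s\to s_\Theta(\alpha)$. The right side tends to $\mathcal V_\Theta(\alpha)$.

(b) Let $\Gamma$ be the limiting distribution function of $\varrho(\xi(\theta))$ under $\mathsf P_\theta$. It is continuous, because $\eta$ is tie-free. Fix $0<\alpha'<\alpha$, and choose $t>0$ with $\Gamma(t)=\alpha'$.

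The convergence to $\Gamma$ is uniform over $\theta\in b(\Theta,2n^{-1/8})$. So, for large $n$ and on the event $\Theta\in\mathcal N_X$, the set $\{\pi_X^\star>\alpha\}$ lies in $\mathcal N_X\cap\{\varrho(\xi)>t\}$, apart from one point. On this event,

$$\frac{\lambda\{\pi_X^\star>\alpha\}}{v_n(\Theta)}\le\int_{b(\Theta,r_0)}\frac{1\{\varrho(\xi(\vartheta))>t\}}{S(\vartheta)}\,\frac{v_n(\vartheta)}{v_n(\Theta)}\,\mathsf Q_X(d\vartheta).$$

The first factor in the integrand is at most $1/t$. By Lemmas 3(c) and 4(a), replacing the second factor by 1 changes the integral by $o_{\mathsf P}(1)$.

By Lemma 5, $\mathcal R_\Theta(\{\pi^\star>\alpha\})$ is therefore at most $\mathsf E[S^{-1}1\{\varrho>t\}]$, computed under the common marginal of $\bar\nu_\Theta$. Since $e^{-\eta}S\le\varrho\le S$, the $u$-quantile of $\varrho$ is at least $e^{-\eta}s_\Theta(u)$. Hence

$$\mathsf E[S^{-1}1\{\varrho>t\}]\le\mathsf E[\varrho^{-1}1\{\varrho>t\}]\le e^\eta\int_{\alpha'}^1\frac{du}{s_\Theta(u)}.$$

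Letting $\alpha'\uparrow\alpha$ completes the proof. ∎
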